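# An iteration bound for mixed-integer sums of linear ratios that depends on the coefficients only through the objective range

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the minimization of a sum of $p\ge2$ linear ratios over a bounded mixed-integer linear set with $q$ integer variables. The data are rational, the denominators are positive on the feasible set, and the numerators may have either sign. Let $\Delta$ be the difference between the largest and smallest feasible objective values. We give an algorithm that finds an $\epsilon$-optimal solution by solving $(p+q)^{O(p^2+q)}\max\{1,\Delta/\epsilon\}^{p-1}$ mixed-integer linear programs in the original variables. This count has no other dependence on the data, even when the ratios are large and cancel. For fixed $p$ and $q$, an error of $\eta\Delta$ is therefore reached in time polynomial in the input length and $1/\eta$. Among such data-free bounds, the exponent $p-1$ is optimal for algorithms that access the feasible set only by quasi-convex minimization. Under the strong exponential time hypothesis, it cannot be lowered to $(1-\delta)p$ for all $p$ if the dependence on the input length is a polynomial of fixed degree.

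**Keywords:** linear fractional program; mixed-integer programming; global optimization; approximation scheme; computational complexity

**Mathematics Subject Classification:** 90C11, 90C26, 90C32, 90C60

## 1. Introduction

Sums of linear ratios are used to model hospital charges [20] and bond portfolios [16]. Minimizing such a sum is NP-hard already for two ratios and continuous variables [21].

The available global methods fall into three families. The first searches a space of low dimension. It includes the image space method [9], the trapezoidal and simplicial algorithms [3, 17], and rectangular branch-and-bound algorithms [13, 14, 19]. Where iteration bounds are given, they involve quantities attached to the individual terms, such as the range of each ratio or denominator. The second family consists of the approximation schemes of Depetrini and Locatelli [8] and of Mittal and Schulz [23]. These treat continuous variables and fixed $p$, and they need nonnegative numerators, so the terms cannot cancel. The third consists of exact methods for integer variables, such as [4].

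Recently, Ge and Jiao [10] treated the mixed-integer problem

$$
\text{(LFP):}\quad f^*=\min\ f(x)=\sum_{i=1}^p\frac{u_i(x)}{v_i(x)}\quad\text{s.t. } x\in\chi=\{x\in\mathbb R^{n-q}\times\mathbb Z^{q}\mid Ax\le b\},
$$

where $u_i(x)=d_i^\top x+c_i$ and $v_i(x)=e_i^\top x+g_i$. Throughout this paper, $p\ge2$, the data are rational with encoding length $L$, the set $\chi$ is nonempty and bounded, and every $v_i$ is positive on $\chi$.

Theorem 3.2 of [10] bounds the number of iterations needed for an additive error $\epsilon$ by

$$
\Big\lceil\prod_{i=1}^p\max\Big\{\frac{2p\lambda}{\epsilon}(T_i^0-t_i^0),1\Big\}\Big\rceil . \tag{1.1}
$$

Here $[t_i^0,T_i^0]$ is the range of $1/v_i$ on $\chi$, and $\lambda=n\max_\chi\|x\|_\infty\max_i\|d_i\|_\infty+\max_i|c_i|$. Each iteration solves two mixed-integer linear programs (MILPs). The factors in (1.1) can be exponential in $L$ while the objective range

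$$
\Delta=\max_\chi f-\min_\chi f
$$

stays bounded (Example 1). Conversely, $\Delta\le2\lambda\sum_iT_i^0$ always holds.

Error measured against $\Delta$ is standard in nonconvex optimization. It was used by Vavasis [25] for quadratic programs, by Del Pia [7] for mixed-integer quadratic programs, and by De Loera et al. [6] for polynomials in fixed dimension. It is also the natural measure for (LFP) with signed numerators, because a multiplicative guarantee would reveal the sign of $f^*$, which is NP-hard to determine [21].

This paper makes three contributions.

1. The bound (1.1) is replaced by $(p+q)^{O(p^2+q)}\max\{1,\Delta/\epsilon\}^{p-1}$ (Theorem 3.1). If the range is taken over the continuous relaxation, the dependence on $q$ disappears as well (Theorem 3.2).
2. An error of $\eta\Delta$ is reached in time $C(p,q)\,\eta^{-(p-1)}(L+\log(1/\eta))^{O(1)}$ (Corollary 3.1). We know of no earlier polynomial scheme with this guarantee for sums of signed ratios, even with $q=0$.
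3. Among data-free bounds, the exponent $p-1$ is optimal in a black-box model. Under the strong exponential time hypothesis it is also asymptotically optimal in $p$, when the degree in $L$ is fixed (Theorems 4.1 and 4.2).

Several tools are borrowed. These are the Charnes–Cooper transformation [5], barycentric spanners [1], and Lenstra's alternative between flat and wide polytopes [18], which Del Pia [7] used for range-relative error. Estimating part of a rational function by a contour integral is classical; see [11]. There are two new steps. We show that large cancellation occurs only among ratios with nearly proportional denominators. We also reduce the mixed-integer problem to a number of polytopes that depends only on $p$ and $q$.

Section 2 approximates $f$ piecewise by single ratios. Section 3 presents the algorithm and its analysis. Section 4 gives examples and lower bounds, and Section 5 concludes.

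## 2. Projective transformation and its approximation technique

Put $\Theta=\{1,\dots,p\}$, $s=p+q$ and $r_i=u_i/v_i$. For $I\subseteq\Theta$ let $f_I=\sum_{i\in I}r_i$. Write $\operatorname{osc}_S g=\max_Sg-\min_Sg$.

The rational polyhedron $\{x\mid Ax\le b\}$ is bounded, since an integral recession direction would make $\chi$ unbounded. Let $P$ be its intersection with the valid inequalities $v_i(x)\ge\min_\chi v_i$, $i\in\Theta$. All denominators are positive on $P$. Define

$$
z(x)=(u_1(x),\dots,u_p(x),v_1(x),\dots,v_p(x)),\qquad \psi_i(x)=z(x)/v_i(x).
$$

The Charnes–Cooper map $\psi_i$ sends segments onto segments, and hence convex hulls onto convex hulls. A linear function of $\psi_i(x)$ is a linear ratio with denominator $v_i$, and one linear program minimizes it over a subpolytope of $P$.

We use the following result of Awerbuch and Kleinberg [1].

**Spanner theorem.** *For a compact set $S\subset\mathbb R^k$, one can find with $O(k^2\log(k+1))$ linear optimizations over $S$ a basis of $\operatorname{span}S$, chosen from $S$, in which all points of $S$ have coordinates in $[-2,2]$.*

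In [1] the set spans $\mathbb R^k$. In general, its span is found first with $O(k^2)$ optimizations.

**Lemma 2.1.** *Let $\Pi$ be a polynomial of degree at most $p$ in $k$ variables. Suppose that $|\Pi(j)|\le D$ for all $j\in\mathbb Z_{\ge0}^k$ with $\|j\|_1\le p$. If $\theta\in\mathbb C^k$ and $\|\theta\|_\infty\le R$, then $|\Pi(\theta)|\le(1+2k(1+R))^pD$.*

*Proof:* Newton's formula gives $\Pi(\theta)=\sum_{\|j\|_1\le p}\alpha_j\prod_l\binom{\theta_l}{j_l}$. The forward differences $\alpha_j$ satisfy $|\alpha_j|\le2^{\|j\|_1}D$, and $|\binom{\theta_l}{j_l}|\le(1+R)^{j_l}$. Now apply $\sum_{\|j\|_1\le p}X^{\|j\|_1}\le(1+kX)^p$ with $X=2(1+R)$. □

**Definition 2.1.** *For a polytope $K\subseteq P$, let*

$$
\omega_{ij}=\frac{\max_K(v_i/v_j)}{\min_K(v_i/v_j)},\qquad\vartheta=\frac1{50p^2}.
$$

*Join $i$ and $j$ when $\omega_{ij}\le1+\vartheta$. The connected components of this graph on $\Theta$ are the groups of $K$.*

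Since $\omega_{il}\le\omega_{ij}\omega_{jl}$, any two indices of one group satisfy

$$
\omega_{ij}\le(1+\vartheta)^p\le1+\frac1{25p}. \tag{2.1}
$$

The next theorem limits the cancellation between different groups.

**Theorem 2.1.** *If $|f-\gamma|\le D$ on $K$ for some constant $\gamma$, then every group $I$ of $K$ satisfies*

$$
\operatorname{osc}_Kf_I\le2(32000p^7)^pD .
$$

*Proof:* The case $I=\Theta$ is immediate, so assume $I\ne\Theta$. Fix $o\in I$ and $a,a'\in K$, and put $\delta=1/(800p^6)$. For $\bar a\in\{a,a'\}$ and $x\in K$, let

$$
\rho_j(\bar a,x)=\frac{v_j(x)/v_o(x)}{v_j(\bar a)/v_o(\bar a)}.
$$

By (2.1), $\rho_i\in[1/2,2]$ for $i\in I$.

We first find a point $a^*\in K$ such that

$$
|\rho_j(\bar a,a^*)-\rho_i(\bar a,a^*)|\ge2\delta\qquad(\bar a\in\{a,a'\},\ i\in I,\ j\notin I). \tag{2.2}
$$

There are $k\le p^2/2$ such differences $\rho_j-\rho_i$. They are linear functions $\ell_1,\dots,\ell_k$ on the convex set $\psi_o(K)$, and each vanishes at its own base point $\psi_o(\bar a)$.

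For $i\in I$ and $j\notin I$, we have $\omega_{ij}>1+\vartheta\ge(1+\vartheta/3)/(1-\vartheta/3)$. Hence $|\rho_j/\rho_i-1|\ge\vartheta/3$ somewhere on $K$. Each $\ell_m$ therefore has oscillation at least $\vartheta/6$.

Fix $\zeta_0\in\psi_o(K)$, and choose $\zeta_m\in\psi_o(K)$ with $|\ell_m(\zeta_m)-\ell_m(\zeta_0)|\ge\vartheta/12$. Let $t_1,\dots,t_k$ be independent and uniform on $[0,1]$, and put

$$
\zeta=\zeta_0+\frac1k\sum_{m=1}^kt_m(\zeta_m-\zeta_0)\in\psi_o(K).
$$

Conditioning on all variables except $t_m$ gives $\Pr(|\ell_m(\zeta)|<2\delta)\le48k\delta/\vartheta$. These probabilities sum to at most $12p^4\delta/\vartheta=3/4$. Thus some $a^*\in K$ satisfies (2.2).

Next, fix $\bar a$ and abbreviate $\rho_j=\rho_j(\bar a,a^*)$. For $t\ge0$, choose $x(t)\in K$ with $\psi_o(x(t))=(t\psi_o(\bar a)+\psi_o(a^*))/(1+t)$. Direct substitution gives

$$
\phi(t):=f(x(t))-\gamma=f(\bar a)-\gamma+\sum_{j=1}^p\big(r_j(a^*)-r_j(\bar a)\big)\frac{\rho_j}{t+\rho_j}.
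$$

The polynomial $\Pi(t)=\phi(t)\prod_j\frac{t+\rho_j}{1+\rho_j}$ has degree at most $p$ and is bounded by $D$ on $[0,1]$. Lemma 2.1, in the variable $pt$, gives $|\Pi(t)|\le(8p)^pD$ for complex $|t|\le3$.

Let $U\subset\mathbb C$ be the union of the closed axis-parallel squares of half-side $\delta$ centered at $-\rho_i$, $i\in I$. It consists of disjoint rectangles with total perimeter at most $8p\delta$. It does not contain $0$, and by (2.2) it contains no $-\rho_j$ with $j\notin I$.

On $\partial U$ we have $1/4\le|t|\le3$ and $|t+\rho_j|\ge\delta$ for all $j\in\Theta$. Consequently,

$$
\frac{1+\rho_j}{|t+\rho_j|}\le1+\frac{|1-t|}{|t+\rho_j|}\le\frac5\delta,\qquad |\phi(t)|\le(40p/\delta)^pD .
$$

The residues of $\phi(t)/t$ in $U$ sum to $f_I(\bar a)-f_I(a^*)$. Therefore

$$
|f_I(\bar a)-f_I(a^*)|\le\frac{8p\delta\cdot4}{2\pi}(40p/\delta)^pD\le(32000p^7)^pD.
$$

Adding the estimates for $\bar a=a$ and $\bar a=a'$ proves the theorem. □

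The terms within one group may still cancel. We handle this with coordinates adapted to the polytope.

**Definition 2.2.** *Let $Q\subseteq P$ be a nonempty polytope. A frame of $Q$ for the index $i$ is a list $a_0,\dots,a_\nu\in Q$ such that the vectors $\psi_i(a_l)$ form a basis of $\operatorname{span}z(Q)$. Its coordinates $\xi_l(x)$ are defined on $Q$ by*

$$
\psi_i(x)=\sum_{l=0}^\nu\xi_l(x)\psi_i(a_l).
$$

*Given one frame for every $i\in\Theta$, the region $Q^\circ$ is the set of $x\in Q$ whose coordinates in all these frames lie in $[-4,4]$. The core $K$ is the convex hull of all the frame points.*

Here $\nu+1\le2p$, so there are at most $2p^2$ frame points. Since the $v_i$-entry of $\psi_i$ equals one, $\sum_l\xi_l=1$. Each $\xi_l$ is a linear ratio with denominator $v_i$, so $Q^\circ$ is a polytope. Put

$$
\Gamma_0=(4\cdot10^6p^9)^p .
$$

**Theorem 2.2.** *Suppose that $|f-\gamma|\le D$ on the core. From the frames alone, one can compute a number $E\in[0,\Gamma_0D]$ with the following properties.*

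*(i) $\operatorname{osc}_{Q^\circ}f\le2pE$.*

*(ii) For every integer $M\ge1$, the region $Q^\circ$ is a union of at most $(8pM)^{p-1}$ polytopes $H$, called cells. Each cell has a single linear ratio $\varphi_H$, whose denominator is one of the $v_i$, such that $|f-\varphi_H|\le pE/M$ on $H$.*

*The number $E$, and any one cell with its ratio, are computable in $2^{O(p)}$ times polynomial time.*

*Proof:* The groups of $K$ are computable, because each $v_i/v_j$ attains its extreme values on $K$ at frame points. For a group $I$, choose $o\in I$ and use the frame for $o$. Eliminate $\xi_0$ and write $\xi=(\xi_1,\dots,\xi_\nu)$. Then, on $Q$,

$$
f_I(x)=F_I(\xi(x)),\qquad F_I(\xi)=\sum_{i\in I}\frac{U_i(\xi)}{V_i(\xi)},\qquad V_i(\xi)=1+\sum_{l=1}^\nu G_{il}\xi_l .
$$

Here the $U_i$ are affine, and

$$
G_{il}=\frac{v_i(a_l)/v_o(a_l)}{v_i(a_0)/v_o(a_0)}-1 .
$$

By (2.1), $|G_{il}|\le1/(25p)$. Hence $|V_i-1|<1/2$ on the complex polydisc $\|\xi\|_\infty\le6$.

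Define

$$
D_I=\max\{|F_I(j/p)-F_I(0)|: j\in\mathbb Z^\nu_{\ge0},\ \|j\|_1\le p\},\qquad E=(81p^2)^p\max_ID_I .
$$

The points $j/p$ are the coordinates of points of $K$. Theorem 2.1 therefore gives $E\le2(2592000p^9)^pD\le\Gamma_0D$.

The polynomial $(F_I-F_I(0))\prod_{i\in I}V_i$ has degree at most $p$, and its absolute value at each $j/p$ is at most $(3/2)^pD_I$. Apply Lemma 2.1 in the variable $p\xi$, using $1+4p(1+6p)\le27p^2$, and divide by $\prod_{i\in I}V_i$. This yields

$$
|F_I(\xi)-F_I(0)|\le E\qquad(\xi\in\mathbb C^\nu,\ \|\xi\|_\infty\le6). \tag{2.3}
$$

Summing over the groups proves (i). By Cauchy's estimate, (2.3) also implies

$$
|F_I(\xi)-F_I(\xi')|\le E\|\xi-\xi'\|_1\qquad(\xi,\xi'\in[-5,5]^\nu). \tag{2.4}
$$

The row of $G$ indexed by $o$ is zero, so $G$ has rank $k_I\le|I|-1$. Fix $k_I$ independent rows. In these rows, choose a set $J$ of $k_I$ columns whose determinant has the largest absolute value. Cramer's rule gives $G=G_JB$, where $B$ has entries in $[-1,1]$ and $B_J$ is the identity.

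On $Q^\circ$, the vector $y=B\xi(x)$ lies in $[-8p,8p]^{k_I}$. Divide this box into $(8pM)^{k_I}$ cubes of half-side $1/M$. For a cube with center $\bar y$, define $\xi'$ by

$$
\xi'_J=\xi_J+\bar y-B\xi,\qquad \xi'_l=\xi_l\quad(l\notin J).
$$

Then $B\xi'=\bar y$, so every $V_i(\xi')$ is constant.

If $x\in Q^\circ$ and $B\xi(x)$ lies in the cube, then $\xi'\in[-5,5]^\nu$ and $\|\xi'-\xi\|_1\le k_I/M$. We may thus discard any cube for which one of the constants $V_i(\xi')$ is below $1/2$. For each remaining cube, $\varphi_I(x)=F_I(\xi'(x))$ is affine in $\xi(x)$, so it is a linear ratio with denominator $v_o$. For $x$ as above, (2.3) and (2.4) give

$$
|f_I(x)-\varphi_I(x)|\le k_IE/M,\qquad|\varphi_I(x)-F_I(0)|\le E .
$$

Single out one group $I_0$. For every other group, divide $[F_I(0)-E,F_I(0)+E]$ into $M$ equal intervals. A cell is specified by one cube for every group and one interval for every $I\ne I_0$. It consists of the points of $Q^\circ$ at which each $B\xi(x)$ lies in its cube and each $\varphi_I(x)$, $I\neq I_0$, lies in its interval. These conditions become linear after multiplication by the positive denominators.

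Let $\varphi_H$ be $\varphi_{I_0}$ plus the sum of the midpoints of the chosen intervals. If there are $h$ groups, then $\sum_Ik_I+h-1\le p-1$. Hence there are at most $(8pM)^{p-1}$ cells, and the error on each is at most $(p-1)E/M$.

Finally, there are only $2^{O(p)}$ points $j/p$ and column sets $J$ to examine. □

## 3. Global algorithm and its theoretical analysis

To apply Theorem 2.2 with $D$ proportional to $\Delta$, we need cores on which $f$ is controlled by its values on $\chi$. This section constructs such cores and then searches the resulting cells.

### 3.1. Branching method

Let $\pi$ be the projection onto the integer variables. A *node* is either $\mathbb R^q$ or an affine subspace spanned by points of $\pi(\chi)$. For a node $\mathcal A$, put

$$
k=\dim\mathcal A,\qquad Q=\{x\in P\mid\pi(x)\in\mathcal A\}.
$$

Every node has a description of length polynomial in $L$, because it is spanned by integer points of polynomial length.

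**Definition 3.1.** *A point $a\in Q$ is $\tau$-deep if there are $w_1,\dots,w_k\in\mathbb R^n$ such that $\pi(w_1),\dots,\pi(w_k)$ are linearly independent integer vectors and $a\pm\tau w_l\in Q$ for every $l$.*

When $k=0$, every point of $Q$ is $\tau$-deep. By convexity, if $a$ is $\tau$-deep, $x\in Q$ and $0<\alpha\le1$, then

$$
\alpha a+(1-\alpha)x\ \text{ is }\alpha\tau\text{-deep}. \tag{3.1}
$$

**Lemma 3.1.** *If $a$ is $2s$-deep, then $|f(a)-f^*|\le(6s)^p\Delta$.*

*Proof:* The vectors $\pi(w_l)$ span the direction space of $\mathcal A$, and $\mathcal A$ contains an integer point. Hence there is $\theta^*\in[0,1)^k$ such that $x^0=a-\sum_l\theta_l^*w_l$ has integral projection. Put $x(\theta)=x^0+\sum_l\theta_lw_l$.

Let $j\in\mathbb Z^k_{\ge0}$ with $\|j\|_1\le p$. Then $\|j-\theta^*\|_1\le s$, so both points $a\pm2(x(j)-a)$ lie in $Q$. It follows that $x(j)\in\chi$ and $0<v_i(x(j))\le\frac32v_i(a)$ for every $i$.

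The polynomial

$$
\Pi(\theta)=(f(x(\theta))-f^*)\prod_{i=1}^p\frac{v_i(x(\theta))}{v_i(a)}
$$

has degree at most $p$ and satisfies $|\Pi(j)|\le(3/2)^p\Delta$. Lemma 2.1 gives

$$
|f(a)-f^*|=|\Pi(\theta^*)|\le(3/2)^p(1+4k)^p\Delta\le(6s)^p\Delta.\qquad\square
$$

The next lemma is a form of Lenstra's alternative [18]. It uses two facts about a lattice $\Lambda$ of rank $k$. First, the Euclidean successive minima satisfy $\lambda_k(\Lambda)\lambda_1(\Lambda^*)\le k$ [2]. Second, for rational $\Lambda$, independent vectors attaining the successive minima can be computed in $2^{O(k)}$ times polynomial time [22].

**Lemma 3.2.** *Let $k\ge1$, let $\tau$ be a positive integer, and let $S\subseteq Q$ be a rational polytope. In $2^{O(k)}$ times polynomial time, one can find either a $\tau$-deep point in $S$, or at most $9\tau k^4$ hyperplanes of $\mathcal A$ that cover $\pi(S)\cap\mathbb Z^q$. The point, or each hyperplane, has polynomial encoding length.*

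*Proof:* Choose affine coordinates on $\mathcal A$ in which its integer points are $\mathbb Z^k$. If $\pi(S)$ is empty or has dimension below $k$, one hyperplane suffices.

Otherwise, apply the spanner theorem to $\{(1,\pi(x))\mid x\in S\}$. It gives vertices $x_0,\dots,x_k$ of $S$ with

$$
\pi(S)\subseteq\pi(x_0)+W[-2,2]^k,
$$

where $W$ has columns $\pi(x_l)-\pi(x_0)$. Let $a$ be the centroid of these vertices. Then $a\pm\sum_l\alpha_l(x_l-x_0)\in S$ whenever $\|\alpha\|_1\le1/(k+1)$.

Put $\Lambda=W^{-1}\mathbb Z^k$. If $\lambda_k(\Lambda)\le1/(\tau k(k+1))$, take $k$ independent vectors $\alpha\in\Lambda$ of at most this length. The corresponding directions $\sum_l\alpha_l(x_l-x_0)$ show that $a$ is $\tau$-deep.

Otherwise, a shortest vector of $\Lambda^*=W^\top\mathbb Z^k$ gives a nonzero $h\in\mathbb Z^k$ with $\|W^\top h\|_2\le\tau k^2(k+1)$. The width of $\pi(S)$ in direction $h$ is at most $4\|W^\top h\|_1\le8\tau k^4$. Thus $h^\top\pi(x)$ takes at most $9\tau k^4$ integer values on $S$. □

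**Lemma 3.3.** *For every node, one can compute in time $2^{O(q)}L^{O(1)}$ at most $s^9$ hyperplanes of $\mathcal A$ and at most one region $Q^\circ$, with frames of length polynomial in $L$, such that:*

*(i) every $x\in\chi\cap Q$ either lies in $Q^\circ$ or has $\pi(x)$ in one of the hyperplanes;*

*(ii) if a region is produced, then $|f-f^*|\le(6s)^p\Delta$ on its core.*

*Proof:* If $k=0$, apply the spanner theorem to each $\psi_i(Q)$. Then $Q^\circ=Q\subseteq\chi$, and no hyperplane is needed.

Let $k\ge1$ and $\tau=4p^2s$. Apply Lemma 3.2 to $Q$ with depth $2\tau$. If it returns hyperplanes, output them and no region. There are at most $72p^2q^4s$ of them.

Otherwise it returns a $2\tau$-deep point $a$. Find vertices $x_l$ of $Q$ whose images under $z$ span $\operatorname{span}z(Q)$. By (3.1), the points $a$ and $(a+x_l)/2$ are $\tau$-deep. Their images span the same space, so we can select from them an initial frame for each index.

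Fix $i$ and improve its frame as follows. Choose $\nu+1$ entries of $\mathbb R^{2p}$ on which $\operatorname{span}z(Q)$ projects isomorphically. Let $Z$ be the square matrix formed by these entries of the vectors $\psi_i(a_l)$. The coordinates $\xi(x)$ are obtained by applying $Z^{-1}$ to the same entries of $\psi_i(x)$. Round $Z^{-1}$ to obtain linear ratios $\tilde\xi_l$ with $|\tilde\xi_l-\xi_l|\le1$ on $Q$. Apply Lemma 3.2, with depth $\tau$, to the at most $4p$ polytopes

$$
S_l^\pm=\{x\in Q\mid\pm\tilde\xi_l(x)\ge3\}.
$$

If a deep point $x\in S_l^\pm$ is returned, replace $a_l$ by $x$ and repeat. This multiplies $|\det Z|$ by $|\xi_l(x)|\ge2$. If all calls return hyperplanes, keep the current frame and the hyperplanes of this last round.

The entries of $\psi_i$ on $P$ are bounded by $2^{\operatorname{poly}(L)}$, and initially $|\det Z|\ge2^{-\operatorname{poly}(L)}$. So there are polynomially many replacements. Since $|\det Z|$ never decreases, the entries of $Z^{-1}$ remain bounded by $2^{\operatorname{poly}(L)}$. The rounded ratios, and therefore all returned points, have length bounded by one fixed polynomial in $L$.

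After treating every index, we have at most

$$
p\cdot4p\cdot9\tau q^4=144p^4q^4s\le s^9
$$

hyperplanes, where we used $pq\le s^2/4$. A point of $Q\setminus Q^\circ$ has some $|\xi_l|>4$ and therefore lies in one of the final sets $S_l^\pm$. This proves (i).

Every point of the core is a convex combination of at most $2p^2$ points that are $\tau$-deep. One of the weights is at least $1/(2p^2)$, so the point is $2s$-deep by (3.1). Lemma 3.1 proves (ii). □

For each hyperplane $\mathcal H$ from Lemma 3.3 that meets $\pi(\chi)$, create the child node $\operatorname{aff}(\pi(\chi)\cap\mathcal H)$. Its dimension is smaller than that of its parent.

At most $2s^2$ MILPs suffice to find this child, or to show that there is none. First find one point of $\pi(\chi)\cap\mathcal H$. Then minimize and maximize over this set the normals of the current affine hull. Each round either enlarges the hull or shows that it is complete.

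### 3.2. Range-adapted branch-and-bound algorithm

**Step 0.** Take a rational tolerance $\epsilon>0$. Compute $\min_\chi v_i$ for each $i$ and form $P$. Let $\hat x$ be one of the feasible points obtained, and set $UB=f(\hat x)$.

**Step 1.** Starting from the node $\mathbb R^q$, apply Lemma 3.3 to every node and generate its children. Store all regions produced.

**Step 2.** For each region, compute $E$ by Theorem 2.2 and set $M=\max\{1,\lceil4pE/\epsilon\rceil\}$. Its cells then satisfy $|f-\varphi_H|\le\epsilon/4$. Select any cell $H$.

**Step 3.** Let $\beta$ be the largest integer multiple of $\epsilon/4$ that does not exceed $UB-\epsilon/2$. Solve the feasibility problem

$$
(\mathrm{MILP}(H,\beta)):\qquad x\in\chi\cap H,\quad\varphi_H(x)\le\beta .
$$

The last constraint is linear after multiplication by its denominator.

**Step 4.** If a solution $x$ is found, set $\hat x=x$ and $UB=f(x)$, and return to Step 3 with the same cell. Otherwise delete $H$. If a cell remains in any region, select it and return to Step 3. If none remains, output $\hat x$.

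An *iteration* is one execution of Step 3. Its MILP uses only the original variables and has $O(p^2+q)$ additional constraints.

### 3.3. Theoretical analysis

Put

$$
\Gamma=(6s)^p\Gamma_0=(24\cdot10^6p^9s)^p .
$$

This constant depends only on $p$ and $q$.

**Theorem 3.1.** *Under the assumptions of Section 1, the algorithm returns $\hat x\in\chi$ with $f(\hat x)\le f^*+\epsilon$ after at most*

$$
\hat N=4s^{9q}\Big(8p+32p^2\,\Gamma\,\frac{\Delta}{\epsilon}\Big)^{p-1}
$$

*iterations. It does not need to know $\Delta$. Steps 0 and 1 solve at most $p+4s^{9q+2}$ further MILPs and otherwise take time $s^{O(q)}L^{O(1)}$. In particular, the total number of MILPs is*

$$
(p+q)^{O(p^2+q)}\max\{1,\Delta/\epsilon\}^{p-1}.
$$

*Proof:* The tree of nodes has depth at most $q$, and each node produces at most $s^9$ hyperplanes. There are thus at most $2s^{9q}$ nodes and at most $2s^{9q}$ hyperplanes in total. This gives the bounds for Steps 0 and 1.

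By Lemma 3.3(i) and induction on the dimension of a node, the regions cover $\chi$. Hence so do the cells.

When a cell $H$ is deleted, every $x\in\chi\cap H$ satisfies

$$
f(x)\ge\varphi_H(x)-\epsilon/4>\beta-\epsilon/4>UB-\epsilon .
$$

Since $UB$ never increases, applying this to an optimal point shows that the output is $\epsilon$-optimal.

Now fix a region. Each infeasible test deletes one of its at most $(8pM)^{p-1}$ cells. Each feasible test returns a point of the region with

$$
f(x)\le\beta+\epsilon/4\le UB-\epsilon/4 .
$$

By Theorem 2.2(i), this happens at most $1+8pE/\epsilon\le1+2M$ times. The region therefore accounts for at most

$$
(8pM)^{p-1}+2M+1\le2(8pM)^{p-1} \tag{3.2}
$$

iterations.

Lemma 3.3(ii) and Theorem 2.2 give $E\le\Gamma\Delta$, so $M\le1+4p\Gamma\Delta/\epsilon$. Summing (3.2) over at most $2s^{9q}$ regions gives $\hat N$. □

**Corollary 3.1.** *Under the same assumptions, let $0<\eta<1$. A point $\hat x\in\chi$ with*

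$$
f(\hat x)-f^*\le\eta\Delta
$$

*can be found with $(p+q)^{O(p^2+q)}\eta^{-(p-1)}$ MILPs. The total running time is $C(p,q)\,\eta^{-(p-1)}(L+\log(1/\eta))^{O(1)}$, where $C$ is computable and the exponent $O(1)$ is an absolute constant.*

*Proof:* Decreasing $\eta$ by a factor of at most two, we may assume that $1/\eta$ is an integer. Steps 0 and 1 do not use $\epsilon$. Run them first, and let $E_{\max}$ be the largest value of $E$ over the regions.

If $E_{\max}=0$, then $f$ is constant on each region, and one feasibility MILP per region gives an exact optimum.

Otherwise take $\epsilon=\eta E_{\max}/\Gamma$. Then $\epsilon\le\eta\Delta$, and every region has $M\le\lceil4p\Gamma/\eta\rceil$. The count follows from (3.2).

All these MILPs have length polynomial in $L$ and $\log(1/\eta)$. In particular, the levels $\beta$ are multiples of $\epsilon/4$, so their lengths do not accumulate. A MILP with $q$ integer variables can be solved in time equal to a computable function of $q$ times a fixed polynomial in its length [15, 18]. □

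When $q$ is large, the branching on integer variables can be omitted.

**Theorem 3.2.** *Let $\bar\Delta=\operatorname{osc}_Pf$. Replace Step 1 by an application of the spanner theorem to each $\psi_i(P)$, which takes $O(p^3\log p)$ linear programs. For any number of integer variables, the resulting algorithm finds an $\epsilon$-optimal solution in at most*

$$
2\Big(8p+32p^2\,\Gamma_0\,\frac{\bar\Delta}{\epsilon}\Big)^{p-1}
$$

*iterations.*

*Proof:* There is a single region, $Q^\circ=P$. Its core lies in $P$, so Theorem 2.2 applies with $D=\bar\Delta$. The correctness argument and (3.2) are unchanged. □

**Remark 3.1.** For $q=0$ we have $\bar\Delta=\Delta$. With $\epsilon$ chosen as in Corollary 3.1, an error of $\eta\Delta$ then needs $p^{O(p^2)}\eta^{-(p-1)}$ linear programs in total, including all preprocessing.

## 4. Examples and lower bounds

The first example separates $\Delta$ from the quantities in (1.1). The second separates $\Delta$ from $\bar\Delta$.

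**Example 1.** Let $R\ge2$ be an integer, $x_1\in[0,1]$, $x_2\in\{0,1\}$, and

$$
f(x)=\frac{R^2x_2}{1+x_1/R}+\frac{R^2x_2}{1-x_1/R}-2R^2x_2=\frac{2x_1^2x_2}{1-x_1^2/R^2}.
$$

Each of the three ratios has oscillation at least $R^2$. The bound (1.1) is at least $(R/\epsilon)^2$, which is exponential in the input length. However, $\Delta\le8/3$, so Theorem 3.1 gives $O(\epsilon^{-2})$ iterations for $\epsilon\le1$, uniformly in $R$.

**Example 2.** Let $R\ge1$, $x\in\{0,1\}$ and $f(x)=2Rx/(1+x)+(1-R)x$. Then $\Delta=1$, whereas $\bar\Delta\ge f(1/2)>R/6$. Thus Theorem 3.1 does not follow from Theorem 3.2.

Both lower bounds use the following continuous objective. Let $N\ge2$, and let $X$ be the set of tuples $x=(x^1,\dots,x^{p-1})$ of probability vectors on $\{1,\dots,N\}$. Define

$$
f(x)=\sum_{i=1}^{p-1}\frac{\sum_aa\,3^ax^i_a}{N\sum_a3^ax^i_a}-\frac1N\sum_{i=1}^{p-1}\sum_aa\,x_a^i . \tag{4.1}
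$$

This is a sum of $p$ linear ratios, the last of which has a constant denominator.

**Lemma 4.1.** *The function (4.1) vanishes at the vertices of $X$. On $X$ it satisfies*

$$
\frac1{2N}\sum_{i=1}^{p-1}\big(1-\max_ax_a^i\big)\le f(x)\le p-1 .
$$

*Proof:* The vertex values and the upper bound are immediate. A block $\mu=x^i$ contributes

$$
\frac{\sum_{a<a'}\mu_a\mu_{a'}(a'-a)(3^{a'}-3^a)}{N\sum_a3^a\mu_a}.
$$

For $a<a'$ we have $3^{a'}-3^a\ge\frac12(3^a+3^{a'})$. The numerator is therefore at least

$$
\frac12\sum_a3^a\mu_a(1-\mu_a)\ge\frac12\big(1-\max_a\mu_a\big)\sum_a3^a\mu_a.\qquad\square
$$

Call an algorithm *black-box* if it knows $f$ but accesses $\chi$ only through the following calls. It submits a lower semicontinuous quasi-convex function on $\{x\mid v_i(x)>0,\ i\in\Theta\}$, with values in $\mathbb R\cup\{+\infty\}$, and receives an arbitrary minimizer over $\chi$.

The algorithm of Remark 3.1 is of this type. So is the algorithm of [10], since minimizing its relaxation over the auxiliary variables leaves a convex function of $x$.

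**Theorem 4.1.** *Let $0<\eta\le1/(8p)$. Suppose that a possibly randomized black-box algorithm makes at most $T$ calls and achieves error at most $\eta\Delta$ with probability at least $2/3$ on every continuous instance with $p$ ratios. Then*

$$
T\ge\frac23\Big\lfloor\frac1{4p\eta}\Big\rfloor^{p-1}-1 .
$$

*Proof:* We use a standard adversary argument. Put $N=\lfloor1/(4p\eta)\rfloor$ and take the objective (4.1). For $j\in\{1,\dots,N\}^{p-1}$, let

$$
h_j(x)=\sum_{i=1}^{p-1}(1-x^i_{j_i}).
$$

For distinct $j$ and $j'$, we have $h_j+h_{j'}\ge1$ on $X$.

Let $X_0\subset X$ be defined by all the inequalities $h_j\ge1/2$. It contains the tuple of uniform vectors. Let $X_j$ be obtained from $X_0$ by dropping the inequality with index $j$.

By Lemma 4.1, $f\ge1/(4N)$ on $X_0$, while the instance $X_j$ has $f^*=0$ and $\Delta\le p-1$. A correct output for $X_j$ therefore satisfies $h_j<1/2$. No point is correct for two different indices.

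For any submitted function, at most one $X_j$ has a smaller minimum than $X_0$. Indeed, suppose that $X_j$ and $X_{j'}$ both do. Their minimizers $x$ and $x'$ satisfy $h_j(x)<1/2<h_j(x')$. The segment between them contains a point with $h_j=1/2$, and this point lies in $X_0$. Quasi-convexity gives it a value below the minimum on $X_0$, a contradiction.

Let the oracle for $X_j$ return the answer for $X_0$ whenever that answer is optimal. For fixed random bits, all but at most $T$ of the instances $X_j$ then produce the same run and the same output. At most $T+1$ of the $N^{p-1}$ instances are solved correctly. Averaging over the random bits proves the claim. □

Together with Remark 3.1, this shows that the continuous black-box complexity is $\Theta(\eta^{-(p-1)})$ for each fixed $p$.

The next bound allows unrestricted access to the data. The strong exponential time hypothesis (SETH) [12] states that for every $\delta>0$ there is a $k$ such that $k$-SAT with $n'$ variables cannot be solved in time $O(2^{(1-\delta)n'})$. The division of the variables into blocks below follows Pătraşcu and Williams [24].

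**Theorem 4.2.** *Assume SETH. There are no constants $\delta,c>0$ and function $C$ such that, for every $p$, continuous instances of (LFP) can be solved with error at most $\eta\Delta$ in time $C(p)\,\eta^{-(1-\delta)p}L^c$.*

*Proof:* Take a CNF formula with $n'$ variables and $m'$ clauses. After padding, divide its variables into $p-1$ equal blocks, each with $N=2^{\lceil n'/(p-1)\rceil}$ assignments. Identify the assignments of each block with $1,\dots,N$.

Minimize (4.1) over $X$, subject to the following inequality for each clause:

$$
\sum_{i=1}^{p-1}\ \sum_{a:\ \text{assignment }a\text{ of block }i\text{ satisfies the clause}}x_a^i\ge1 .
$$

If this linear system is infeasible, the formula is unsatisfiable. Otherwise compute a solution $\hat x$ with $\eta=1/(2pN)$.

If the formula is satisfiable, then $f^*=0$ and $f(\hat x)\le\eta(p-1)<1/(2N)$.

Conversely, suppose that $f(\hat x)<1/(2N)$. Let $a_i$ index a largest entry of $\hat x^i$. Lemma 4.1 gives $\sum_i(1-\hat x^i_{a_i})<1$. If a clause were satisfied by none of the $a_i$, the left side of its inequality would be below one. Hence the assignments $a_i$ satisfy the formula.

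The instance has length $L\le N^2\operatorname{poly}(p,n',m')$. For fixed $p$, the assumed algorithm would decide satisfiability in time

$$
N^{(1-\delta)p+2c}\operatorname{poly}(n',m').
$$

For sufficiently large $p$, this is $O(2^{(1-\delta/2)n'})\operatorname{poly}(n',m')$, which contradicts SETH. □

## 5. Conclusions

For rational instances of (LFP) with a bounded feasible set and positive denominators, the number of MILPs needed for an $\epsilon$-optimal solution can be bounded in terms of $p$, $q$ and $\Delta/\epsilon$ alone. This gives a fully polynomial scheme with range-relative error for fixed $p$ and $q$, without any sign condition on the numerators. The exponent $p-1$ is optimal in the senses of Theorems 4.1 and 4.2.

The result has limits. Its constants are large, and no numerical efficiency is claimed. The bound is not below (1.1) on every instance; for example, (1.1) is small when all denominators are nearly constant. The lower bounds use denominators whose range grows with the accuracy, so they do not exclude smaller exponents with data-dependent constants. Whether the factor $(p+q)^{O(p^2)}$ can be reduced to $(p+q)^{O(p)}$ is left open.
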